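\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{informal}{Theorem}

\newcommand{\eps}{\varepsilon}
\newcommand{\cM}{\widetilde{M}}
\newcommand{\cG}{\widetilde{G}}
\newcommand{\cA}{\widetilde{A}}
\newcommand{\gcM}{G^{\cM}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\question}[1]{\begin{quote}\emph{#1}\end{quote}}

\title{Counterfactual Credit Attribution\\ Composes at Logarithmic Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Counterfactual credit attribution (CCA)} asks that a model which does not credit a document behave as though it had never seen it. Cohen and Zhang showed that CCA fails to compose: a next-token predictor can be perfectly CCA while the text it generates has no CCA guarantee.

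We show that a small change to the decoder restores composition, and we determine its price. Take any CCA next-token predictor whose generations credit at most $k$ documents. Our decoder changes the output distribution by at most $\alpha$ in total variation, uses almost no extra credits or model calls, and is CCA. Its parameter $\eps$ is $\ln(k/\alpha)$ plus a differential privacy composition term. For a $(0,0)$-CCA predictor the guarantee is $(\ln(k/\alpha),0)$, whatever the length of the text and the number $n$ of documents. This is optimal up to an additive constant, even among computationally unbounded models that credit a constant fraction of the dataset and have $\delta=O(k/n)$.

For larger $\delta$, we show that $(2k/\delta)^{O(k)}$ credits suffice to compose a $(0,0)$-CCA predictor with $\eps=0$ and no change to the text. But the logarithm cannot be avoided efficiently: at $\delta=1/k$, every black-box construction with $\eps=o(\log k)$ needs superpolynomially many credits or queries.
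\end{abstract}

\section{Introduction}

A language model that answers from a collection of documents should say which ones it used. Its list of sources makes a promise about every document left off the list: that one was not needed.

Such a promise is hard to establish for a whole text at once, because text is produced one token at a time. Differential privacy (DP) faces the same difficulty and overcomes it by composition. One designs a private step, and a theorem takes care of the sequence. This paper supplies such a theorem for credit attribution.

\paragraph{Counterfactual Credit Attribution (CCA)}
Livni, Moran, Nissim, and Pabbaraju \cite{LMNP} formalized the promise. An algorithm receives a dataset $S$ and returns an output together with a credit set $C\subseteq S$. It is $(\eps,\delta)$-CCA if, for every $s\in S$, its distribution conditioned on $s\notin C$ is $(\eps,\delta)$-close to its distribution on $S\setminus\{s\}$.

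Cohen and Zhang \cite{CZ} brought this definition to autoregressive models with a deployment-time dataset. They found obstacles to both of the obvious ways of satisfying it. Adding near-optimal credit to an existing model can take exponentially many queries. And the \emph{rollout} of a $(0,0)$-CCA next-token predictor, which concatenates the tokens and unites the credit sets, can violate $(\eps,\delta)$-CCA for any given $\eps$ and $\delta<1$. They left open whether token-level CCA can nevertheless be made to yield sequence-level CCA, and whether it helps to let the text distribution change slightly.

\subsection{Our contributions}

We give a general and efficient reduction from CCA generation to CCA next-token prediction, along with lower bounds. Throughout, $\ell$ is the number of generated tokens, $n$ is the number of documents, and $k$ bounds the number of documents credited in one rollout. We think of $k$ as far smaller than $n$.

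\paragraph{A composition theorem}
The counterexample of \cite{CZ} concerns one particular way of running the predictor. There are others.

\question{Q1: Can every CCA next-token predictor be decoded so that the whole generation is CCA?}

It can. We flag each document with probability $\alpha/k$. When the predictor credits a flagged document, we discard the token, delete that document, and try again. We call this \emph{lazy dropout}, since a document that is never credited is never deleted.

\begin{informal}[\ref{thm:main}, informal]
Lazy dropout is within total variation $\alpha$ of the rollout. In expectation it credits at most $k/(1-\alpha)$ documents and calls the predictor at most $\ell+\alpha/(1-\alpha)$ times. If the predictor is $(0,0)$-CCA, then lazy dropout is $(\ln(k/\alpha),0)$-CCA. If the predictor is $(\eps_0,0)$-CCA and $\alpha\le1/2$, then lazy dropout is $(\eps,\delta)$-CCA with
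\[
\eps=\ln(k/\alpha)+O\bigl(\eps_0\sqrt{\ell}\,\log^{3/2}(k/\alpha\delta)\bigr),
\]
provided the second term is at most $1$.
\end{informal}

The formal statement covers all $(\eps_0,\delta_0)$-CCA predictors. Since a ``token'' may be the output of any mechanism with finite range, it applies to adaptive composition in general. If efficiency is set aside, every $(\eps_0,0)$-CCA predictor also admits a pure guarantee, with $\eps=\ln(4k/\alpha)+3\ell\eps_0$ (Theorem~\ref{thm:pure}).

The term $\ln(k/\alpha)$ has no analogue in DP composition. No method can avoid it.

\begin{informal}[\ref{thm:tight}, informal]
There is a $(0,0)$-CCA predictor for which the following holds when $\alpha\le1/8$ and $\delta\le k/8n$. Every $(\eps,\delta)$-CCA model whose text is within $\alpha$ of the rollout either credits $\Omega(n)$ documents or has $\eps\ge\ln(k/\alpha)-\ln16$.
\end{informal}

So in the customary regime $\delta\ll1/n$ there is a sharp threshold. At $\eps=\ln(k/\alpha)$, about $k$ credits suffice. An additive constant below it, a constant fraction of the dataset must be credited.

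\paragraph{Trading credit for a smaller $\eps$}
A user with a very large database might accept $\delta\gg1/n$, and a longer list of sources, in return for a small $\eps$.

\question{Q2: When $\delta$ is large, can extra credit replace the logarithmic term?}

Yes in principle, but not at polynomial cost with black-box access.

\begin{informal}[\ref{thm:exact} and \ref{thm:blackbox}, informal]
The rollout of any $(0,0)$-CCA predictor can be made $(0,\delta)$-CCA, with exactly the same text distribution, using $(2k/\delta)^{O(k)}$ credits. On the other hand, any black-box construction needs $k^{\Omega(\log k)}$ credits or queries to achieve $(1,1/k)$-CCA, and $k^{\Omega(1/\delta)}$ to achieve $(0,\delta)$-CCA for $k^{-1/4}\le\delta\le1/80$. This holds even if the text may change by $1/4$ in total variation.
\end{informal}

Our lower bounds constrain arbitrary repairs of the rollout. The composition lower bounds of \cite{CZ} constrain only the rollout itself.

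\subsection{Other related work}

The closest technique is due to Ghazi, Kamath, Kumar, Manurangsi, and Sealfon \cite{GKKMS}, who observed that subsampling turns one-sided DP into ordinary DP. For $(0,0)$-CCA predictors, lazy dropout is equivalent to subsampling, and that case of our upper bound is an adaptation of their argument. Once $\eps_0>0$, subsampling can change the output completely (Remark~\ref{rem:eager}), which is why we delete lazily.

Deleting records in the course of an adaptive computation also appears in individual privacy accounting \cite{FZ,KMS}. The envelope in Theorem~\ref{thm:pure} is modeled on smooth sensitivity \cite{NRS}, and Theorem~\ref{thm:exact} uses a sampling estimate in the style of Clarkson and Shor \cite{CS}. Query lower bounds with an exponent of the form $\log(1/\delta)/\eps$ are known for privately evaluating an untrusted function \cite{LRST,SS}. In Theorem~\ref{thm:blackbox} the black box is trusted, and it reports every document it reads.

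\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation}
We mostly follow \cite{CZ}. The vocabulary is finite and contains an end symbol $\bot$. Token sequences are written $\x$, and $\Vert$ is concatenation. A dataset is a finite subset of an ordered universe of documents. We write $S-s$ for $S\setminus\{s\}$.

For a measure $P$, let $\|P\|$ be its total mass. We write $P\approx_{\eps,\delta}Q$ if $P(E)\le e^\eps Q(E)+\delta$ and $Q(E)\le e^\eps P(E)+\delta$ for all events $E$. We use this notation for sub-probability measures as well. The relation is preserved by mixtures, by post-processing, and by scaling both sides by a number in $[0,1]$.

\begin{fact}[DP composition \cite{DRV,DR}]\label{fact:comp}
Consider two random sequences of length $\ell$. Suppose that, after every history, their rules for sampling the next entry are $\approx_{\eps_1,\delta_1}$. Then their laws are $\approx_{\eps^*,\delta^*}$, where $(\eps^*,\delta^*)$ is either $(\ell\eps_1,\ell\delta_1)$ or, for any $\delta'\in(0,1)$,
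\[
\Bigl(\eps_1\sqrt{2\ell\ln(1/\delta')}+\ell\eps_1(e^{\eps_1}-1),\ \ \ell\delta_1+\delta'\Bigr).
\]
\end{fact}

\paragraph{Predictors and rollouts}
A \emph{crediting next-token predictor} $\cM$ maps a dataset $S$ and a prompt $\x$ to a random pair $(y,C')$, where $y$ is a token and $C'\subseteq S$. We call this pair a \emph{draw}. If $\x$ contains $\bot$, the draw is $(\bot,\emptyset)$.

Fix a length $\ell$. The \emph{rollout} $\gcM(S,\x_0)$ makes $\ell$ successive draws, appending each token to the prompt. It returns the resulting text and the union of the credit sets. For an integer $k\ge1$, the predictor is \emph{$k$-bounded} if its rollout credits at most $k$ documents on every dataset and prompt.

\section{Counterfactual Credit Attribution}\label{sec:cca}

\begin{definition}[CCA \cite{LMNP,CZ}]
Let $\cA$ map a dataset $S$ and a prompt $\x$ to a random pair $(y,C)$ with $C\subseteq S$. It is \emph{$(\eps,\delta)$-CCA} if, whenever $s\in S$ and $\Pr[s\notin C]>0$,
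\[
\bigl(\cA(S,\x)\mid s\notin C\bigr)\approx_{\eps,\delta}\cA(S-s,\x).
\]
We abbreviate $(\eps,0)$-CCA to $\eps$-CCA.
\end{definition}

The comparison is between joint laws of the output and the credit set. Crediting more documents can therefore destroy CCA, since the extra credits may reveal an uncredited document.

\begin{definition}
A crediting model $\cG$ is \emph{$\alpha$-faithful} to $\cM$ if, on every dataset and prompt, its text is within total variation $\alpha$ of the text of $\gcM$.
\end{definition}

The case $\alpha=0$ is what \cite{CZ} call an augmentation.

Our hard instances are \emph{lookup predictors}. Here each prompt $\x$ determines a set $R(\x)$ of documents. The predictor credits $S\cap R(\x)$, and the law of its token depends on $S$ only through $S\cap R(\x)$. A lookup predictor is $(0,0)$-CCA, because each document is either always credited or irrelevant.

We need two elementary consequences of the definition. The first concerns deleting several documents.

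\begin{lemma}\label{lem:group}
Let $\cA$ be $(\eps,\delta)$-CCA. Fix a prompt and a set $F$ of documents, and put
\[
\mu_T(E)=\Pr[\cA(T)\in E\text{ and }C\cap F=\emptyset].
\]
If $V\subseteq T$, $T\setminus V\subseteq F$, and $|T\setminus V|\le d$, then $\mu_T\approx_{d\eps,\,de^{d\eps}\delta}c\,\mu_V$ for some $c\in[0,1]$.
\end{lemma}

\begin{proof}
Let $s\in T\cap F$, and let $u$ be the probability that $\cA(T)$ does not credit $s$. The event $C\cap F=\emptyset$ implies $s\notin C$, so CCA gives $\mu_T\approx_{\eps,\delta}u\,\mu_{T-s}$. This also holds when $u=0$, since both sides vanish. Chain these relations over $T\setminus V$. The additive error is at most $\delta(1+e^\eps+\dots+e^{(d-1)\eps})$.
\end{proof}

The second is the part of CCA that survives the rollout.

\begin{lemma}\label{lem:dom}
Let $\cM$ be $\eps_0$-CCA, and let $P_T$ be the law of $\gcM(T,\x_0)$. If the outcome $o$ does not credit $s\in T$, then $P_T(o)\le e^{\ell\eps_0}P_{T-s}(o)$.
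\end{lemma}

\begin{proof}
The probability of a draw that does not credit $s$ is at most its probability conditioned on $s$ being uncredited. That is at most $e^{\eps_0}$ times its probability on $T-s$. Multiply over the $\ell$ draws, and sum over the sequences of draws that produce $o$.
\end{proof}

\section{Composing CCA Next-Token Predictors}\label{sec:comp}

The rollout fails because conditioning on ``$s$ is never credited'' reweights each text by its chance of avoiding $s$. That chance can be large for some texts and zero for others. Our decoder gives every text a way of avoiding $s$, paid for with a single coin toss.

\S\ref{sec:alg} states the theorem and its two supporting lemmas, and \S\ref{sec:proof} proves it. \S\ref{sec:pure} treats pure CCA. \S\ref{sec:tight} gives the matching lower bound.

\subsection{Lazy dropout}\label{sec:alg}

\begin{algorithm}[h]
\caption{Lazy dropout with rate $\eta$}\label{alg:lazy}
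\begin{algorithmic}[1]
\REQUIRE dataset $S$, prompt $\x_0$
\STATE put each document of $S$ in $F$ independently with probability $\eta$ \COMMENT{flags}
\STATE $T\gets S$;\quad $\x\gets\x_0$;\quad $C\gets\emptyset$
\WHILE{fewer than $\ell$ draws have been accepted}
\STATE $(y,C')\sim\cM(T,\x)$
\IF{$C'\cap F=\emptyset$}
\STATE $\x\gets\x\Vert y$;\quad $C\gets C\cup C'$ \COMMENT{accept}
\ELSE
\STATE delete the first element of $C'\cap F$ from $T$ \COMMENT{reject}
\ENDIF
\ENDWHILE
\STATE \textbf{return} $(\x,C)$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:lazy} uses only samples from $\cM$ and never retracts an accepted token. A flag need not be sampled until its document is first credited.

\begin{theorem}[Composition]\label{thm:main}
Let $\cM$ be $k$-bounded and $(\eps_0,\delta_0)$-CCA. Let $\alpha\in(0,1)$, and let $\cG$ be Algorithm~\ref{alg:lazy} with $\eta=\alpha/k$.
\begin{enumerate}
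\item[(i)] The output of $\cG$, including its credit set, is within total variation $\alpha$ of that of $\gcM$. In expectation, $\cG$ credits at most $k/(1-\alpha)$ documents and calls $\cM$ at most $\ell+\alpha/(1-\alpha)$ times.
\item[(ii)] For any integer $r\ge1$, let $(\eps^*,\delta^*)$ be given by Fact~\ref{fact:comp} with $\eps_1=8r\eps_0$ and $\delta_1=12r^2e^{8r\eps_0}\delta_0$. Then $\cG$ is $(\eps,\delta)$-CCA with
\[
\eps=\ln\frac k\alpha+\eps^*,\qquad \delta=\frac k\alpha\bigl(\delta^*+2e^{\eps^*}\alpha^r\bigr).
\]
\item[(iii)] If $\eps_0=\delta_0=0$, then $\cG$ is $\ln(k/\alpha)$-CCA.
\end{enumerate}
\end{theorem}

The bound in the introduction follows from (ii) with $r=1+\lceil\log_2(12k/\delta)\rceil$ and $\delta'=\alpha\delta/2k$.

\begin{remark}[Why deletion is lazy]\label{rem:eager}
Suppose $\cM$ outputs a differentially private estimate of $|S|$ and credits nothing. Deleting all flagged documents at the outset shifts the estimate by about $\eta n$. For large $n$, the resulting total variation distance is close to $1$. Algorithm~\ref{alg:lazy} leaves this predictor unchanged.
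\end{remark}

The difficulty in the proof is that a rejected draw has a hidden effect. The presence of $s$ may cause some other document to be credited and deleted, although $s$ is absent from the final credit set. The runs on $S$ and $S-s$ then continue on different datasets. We show that there are few deletions, and that the law of an accepted draw depends little on which ones occurred.

\begin{lemma}\label{lem:few}
With $\eta=\alpha/k$, Algorithm~\ref{alg:lazy} rejects at least $j$ draws with probability at most $\alpha^j$.
\end{lemma}

\begin{proof}
Divide the run into phases, each ending at a rejection or at termination. Reveal flags only as needed, scanning each drawn credit set in order until a flagged document is found. At the start of a phase, every document of $T$ is either known to be unflagged or has an unrevealed flag.

The draws of the phase form an initial segment of a rollout on $T$ from the current prompt. Sample that rollout in advance, independently of the unrevealed flags. It credits at most $k$ documents, and the phase ends in a rejection only if one of them is flagged. Given the past, this has probability at most $\eta k=\alpha$.
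\end{proof}

\begin{lemma}[A common reference distribution]\label{lem:ref}
Let $\cM$ be $(\eps_0,\delta_0)$-CCA. Fix a prompt $\x$, sets $F\subseteq S$, and $r\ge1$. Let $\mu_T$ be the law of $\cM(T,\x)$ restricted to the event $C'\cap F=\emptyset$. There is a probability distribution $\nu$ such that
\[
\mu_T\approx_{4r\eps_0,\ 6re^{4r\eps_0}\delta_0}\|\mu_T\|\,\nu
\]
for every $T=S\setminus D$ with $D\subseteq F$ and $|D|\le r$.
\end{lemma}

The proof is in Appendix~\ref{app:ref}. The lemma needs no lower bound on the acceptance probabilities $\|\mu_T\|$, which may well be zero.

\subsection{Proving Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}
The rollout sampled for the first phase in Lemma~\ref{lem:few} has law $\gcM(S,\x_0)$. It equals the output unless there is a rejection. Each phase contributes at most $k$ credits, and the expected number of rejections is at most $\sum_{j\ge1}\alpha^j=\alpha/(1-\alpha)$. This proves (i).

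For (ii), fix $\x_0$, $S$, and $s\in S$, and define
\[
P(E)=\Pr[\cG(S,\x_0)\in E\text{ and }s\notin C],\qquad Q(E)=\Pr[\cG(S-s,\x_0)\in E].
\]
Flagged documents never enter $C$, so $\|P\|\ge\eta$. We must compare $P/\|P\|$ with $Q$.

\paragraph{Two idealized runs}
Fix a flag set $F\subseteq S$ and use it for both datasets. For each prompt $\x$, apply Lemma~\ref{lem:ref} to the set $F\cup\{s\}$, obtaining measures $\mu_T$ and a distribution $\nu_\x$. We choose $\nu_\x$ to depend on $F$ only through $F\cup\{s\}$.

An \emph{idealized run} follows Algorithm~\ref{alg:lazy} until it meets either its $r$th rejected draw, or a draw that would be accepted and that credits $s$. It discards that draw. From then on it takes every remaining pair from $\nu_\x$, where $\x$ is the current prompt, and accepts it. Let $\bar P_F$ and $\bar Q_F$ be the output laws of the idealized runs on $S$ and on $S-s$.

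In both runs, $\cM$ is called only on datasets $S\setminus D$ with $D\subseteq F\cup\{s\}$ and $|D|\le r$. Condition on the entire state of either run just before it starts work on a token. Let $w_T$ be the probability that it calls $\cM$ on $T$ while producing this token. Each $T$ is used at most once per token, and $\sum_Tw_T\le r$. The next accepted pair has law
\[
\sum_Tw_T\,\mu_T+\Bigl(1-\sum_Tw_T\|\mu_T\|\Bigr)\nu_\x .
\]
By Lemma~\ref{lem:ref}, this law is $\approx_{4r\eps_0,\,6r^2e^{4r\eps_0}\delta_0}\nu_\x$. Averaging over the hidden state, the same is true conditioned only on the pairs accepted so far. (After a history of probability zero, use $\nu_\x$ itself.) Passing through $\nu_\x$, the sampling rules of the two runs are $\approx_{\eps_1,\delta_1}$ after every history. Fact~\ref{fact:comp} gives
\[
\bar P_F\approx_{\eps^*,\delta^*}\bar Q_F .
\]

Let $\bar P$ and $\bar Q$ be the averages over $F$, and let $\bar P^+$ be the average of $\bar P_F$ conditioned on $s\in F$. The law $\bar Q_F$ does not depend on the flag of $s$. Therefore both $\bar P\approx_{\eps^*,\delta^*}\bar Q$ and $\bar P^+\approx_{\eps^*,\delta^*}\bar Q$.

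\paragraph{Returning to the real runs}
A real run coincides with its idealized run if it has fewer than $r$ rejections and leaves $s$ out of $C$. The second condition always holds on $S-s$, and it holds on $S$ when $s\in F$. By Lemma~\ref{lem:few}, for every event $E$,
\[
|Q(E)-\bar Q(E)|\le\alpha^r,\qquad P(E)\le\bar P(E)+\alpha^r,\qquad \eta\bar P^+(E)\le P(E)+\alpha^r .
\]
Put $\Delta=\delta^*+2e^{\eps^*}\alpha^r$. Combining these bounds with the previous paragraph,
\begin{align}
P(E)&\le e^{\eps^*}Q(E)+\Delta,\label{eq:forward}\\
\eta\,Q(E)&\le e^{\eps^*}P(E)+\Delta.\label{eq:backward}
\end{align}
Since $\eta\le\|P\|\le1$, we conclude that $P/\|P\|\approx_{\eps^*+\ln(1/\eta),\,\Delta/\eta}Q$. This proves (ii). For (iii), take $\eps^*=\delta^*=0$ and let $r\to\infty$.
\end{proof}

\begin{remark}
Inequality~\eqref{eq:forward} has no factor $k/\alpha$. For a $(0,0)$-CCA predictor, it says that lazy dropout is no more likely to produce a given text without crediting $s$ than to produce it without having $s$.
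\end{remark}

\subsection{Composition for $\eps$-CCA}\label{sec:pure}

When $\eps_0>0$, Theorem~\ref{thm:main} gives a positive $\delta$. An inefficient construction removes it.

\begin{theorem}\label{thm:pure}
Let $\cM$ be $k$-bounded and $\eps_0$-CCA, and let $\alpha\in(0,1)$. There is an $\alpha$-faithful model that credits at most $k$ documents in expectation and is $(\ln(4k/\alpha)+3\ell\eps_0)$-CCA.
\end{theorem}

The model assigns each outcome its largest probability over all subsets of the dataset, discounted by the number of deleted documents. Lazy dropout serves to show that these weights sum to little more than one. The proof is in Appendix~\ref{app:pure}.

\subsection{The term $\ln(k/\alpha)$ is optimal}\label{sec:tight}

\begin{theorem}\label{thm:tight}
Let $n=km$, where $m$ is a power of two. There is a $k$-bounded lookup predictor, with $n$ documents and vocabulary $\{0,1,\bot\}$, with the following property. Suppose $\cG$ is $\alpha$-faithful to it, is $(\eps,\delta)$-CCA, and credits at most $n/16$ documents in expectation on every dataset. If $\alpha\le1/8$ and $\delta\le k/8n$, then
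\[
\alpha e^{\eps}\ge k/16 .
\]
\end{theorem}

In particular, $\alpha=0$ is impossible for every finite $\eps$. Some change to the text, as in Theorem~\ref{thm:main}, is necessary.

\begin{proof}
The universe is $[k]\times[m]$, and we use the empty prompt. For $t=1,\dots,k$, the predictor writes a uniform $a_t\in[m]$ in binary. It then looks up the document $(t,a_t)$ and writes one bit reporting whether it is present. So $\ell=k(1+\log_2m)$. On prompts of length at least $\ell$, it returns $(\bot,\emptyset)$.

Let $G_T$ and $A_T$ be the text distributions of the rollout and of $\cG$ on dataset $T$. Let $O_T=\min(G_T,A_T)$, so that $\|G_T-O_T\|\le\alpha$. For $s\notin T$, let $E_{T,s}$ be the set of texts that report on $s$ and whose reports are all correct for $T$. Then $G_T(E_{T,s})=k/n$. We bound
\[
\Phi(S)=\sum_{s\in S}O_{S-s}(E_{S-s,s})
\]
in two ways.

\paragraph{Lower bound on average}
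Let $S$ and $T$ be uniformly random datasets. Substituting $T=S-s$,
\[
\E\,\Phi(S)=\E\sum_{s\notin T}O_T(E_{T,s})=\E\sum_yO_T(y)\cdot\#\{\text{reports of absence in }y\}.
\]
With $G_T$ in place of $O_T$, the right side equals $k/2$. A text contains $k$ reports, so $\E\,\Phi(S)\ge k/2-\alpha k\ge3k/8$.

\paragraph{Upper bound for every $S$}
A text in $E_{S-s,s}$ has exactly one report that is wrong for $S$, namely the report on $s$. So these events are disjoint as $s$ ranges over $S$, and they all have probability zero under $G_S$. Faithfulness gives
\[
\sum_{s\in S}A_S(E_{S-s,s})\le\alpha .
\]
If $\cG(S)$ credits $s$ with probability at most $1/2$, then CCA gives
\[
O_{S-s}(E_{S-s,s})\le A_{S-s}(E_{S-s,s})\le2e^\eps A_S(E_{S-s,s})+\delta .
\]
At most $n/8$ documents are credited with probability above $1/2$. Each of them contributes at most $k/n$ to $\Phi(S)$. Hence
\[
\Phi(S)\le2e^\eps\alpha+n\delta+k/8\le2e^\eps\alpha+k/4 .
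\]
Comparing the two bounds yields $2e^\eps\alpha\ge k/8$.
\end{proof}

\section{Trading Credit for a Smaller $\eps$}\label{sec:large}

Taking $n=\Theta(k/\delta)$ in Theorem~\ref{thm:tight} shows that going below the threshold costs $\Omega(k/\delta)$ credits when $\delta\le1/8$. This leaves room for a bound that is independent of $n$, and one exists.

\begin{theorem}\label{thm:exact}
Let $\cM$ be $k$-bounded and $(0,0)$-CCA, and let $\delta\in(0,1)$. There is a $0$-faithful, $(0,\delta)$-CCA model that credits $(2k/\delta)^{O(k)}$ documents in expectation.
\end{theorem}

The construction, in Appendix~\ref{app:exact}, uses exact rollout probabilities and is not efficient. The rest of this section shows that no black-box construction has cost polynomial in $k$ and $1/\delta$, even with constant $\eps$ and constant distortion.

\subsection{Small $\eps$ requires superpolynomial cost}

As in \cite{CZ}, oracle access to $\cM$ allows two kinds of query, on any dataset and prompt. One returns a sample, and the other returns the probability of a specified draw.

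\begin{definition}
An \emph{$(\eps,\delta)$-compiler} for a family $\mathcal M$ of predictors is an oracle algorithm $A$ such that $A^{\cM}$ is $(\eps,\delta)$-CCA and $\frac14$-faithful to $\cM$ for every $\cM\in\mathcal M$. The \emph{cost of a run} is its number of queries plus its number of credited documents. The \emph{cost of $A$} is the largest expected cost of a run, over all $\cM\in\mathcal M$ and all inputs.
\end{definition}

\begin{theorem}\label{thm:blackbox}
Let $k$ be sufficiently large and $\eps\le(\ln k)/32$. Let $r$ be an integer with
\[
1\le r\le k^{1/4}\qquad\text{and}\qquad 80\,r\,e^{4r\eps}\,\delta\le1 .
\]
There is a family of $k$-bounded lookup predictors, with $\ell\le k$, for which every $(\eps,\delta)$-compiler has cost at least $k^{r/8}/64$. The tokens and documents of the family can be encoded in $O(r\log k)$ bits.
\end{theorem}

For $\eps=1$ and $\delta=1/k$, take $r=\lfloor(\ln k)/5\rfloor$. For $\eps=0$, take $r=\lfloor\min\{k^{1/4},1/80\delta\}\rfloor$. These are the bounds in the introduction. More generally, at $\delta=1/k$ the cost is superpolynomial whenever $\eps=o(\log k)$. Lazy dropout, by contrast, is a $(\ln4k,0)$-compiler of cost $O(k)$ for the same family.

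The hard predictor walks from a random leaf of a binary tree to the root, looking up documents along the way. All walks end at the same token, so a faithful compiler must usually output it. We show that it must then often credit the documents at one of the root's children, on a suitable dataset. The same argument carries the obligation down to one particular leaf. But a compiler with few queries rarely sees that leaf.

\subsection{Construction of the hard family}

Set
\[
d=\lfloor(r/8)\log_2k\rfloor,\qquad L=2^d,\qquad B=\lceil64re^{4\eps}k^{1/4}\rceil,\qquad N=\binom Br,\qquad a=e^{r\eps}.
\]
For large $k$ we have $d\ge2$ and $dB=O(k^{7/8}\log k)\le k$. Moreover,
\begin{equation}\label{eq:N}
N\ge(B/r)^r\ge64a^4k^{r/4}\ge64a^4L^2 .
\end{equation}

Take the complete binary tree with $L$ leaves. An \emph{address} is an $r$-element subset of $[B]$. For each non-root node $v$ and each address $g$, the universe contains a \emph{block} $(v,g)$ of $B$ documents indexed by $[B]$. Blocks are disjoint. The tokens are $\bot$ and the pairs consisting of a node and an address.

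\paragraph{The predictors}
Assign an address $g_v$ to every node $v$, and let $\ell=d+1$.
\begin{itemize}
\item On the empty prompt, the predictor outputs $(v,g_v)$ for a uniform leaf $v$ and credits nothing.
\item Suppose the prompt contains no $\bot$ and ends in $(w,g)$, where $w$ has parent $v$. The predictor looks up block $(w,g)$. Let $J\subseteq[B]$ index the absent documents of the block. The token is $(v,J)$ if $|J|=r$, and $\bot$ otherwise.
\item On any other prompt, the draw is $(\bot,\emptyset)$.
\end{itemize}
This is a $k$-bounded lookup predictor. It depends only on the addresses of the leaves.

\paragraph{The datasets}
For a node $w$ with parent $v$, let $D_w$ consist of the $r$ documents of block $(w,g_w)$ indexed by $g_v$. Let $S_{\rm root}$ be the universe with every $D_w$ removed. On this dataset every rollout ends in the token $({\rm root},g_{\rm root})$. Working down the tree, if $v$ has children $w_1$ and $w_2$, define
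\[
S_{w_2}=S_v\cup D_{w_2},\qquad S_{w_1}=S_v\cup D_{w_2}\cup D_{w_1}.
\]
The address $g_v$ affects only the sets $D_v$, $D_{w_1}$, and $D_{w_2}$, where these exist. Consequently:
\begin{equation}\label{eq:indep}
\begin{array}{l}
\text{if $v$ is a leaf, then $S_v$ does not depend on $g_v$;}\\
\text{if $v$ has first child $w_1$, then $S_{w_1}$ does not depend on $g_v$.}
\end{array}
\end{equation}

\subsection{Proving Theorem~\ref{thm:blackbox}}

Fix a compiler $A$ and use the empty prompt. For a non-root node $v$, let $E_v$ be the event that some document of block $(v,g_v)$ is credited. Let $E_{\rm root}$ be the event that token number $d+1$ of the text is $({\rm root},g_{\rm root})$. Define
\[
h_v=\Pr[A(S_v)\in E_v],\qquad p_v=\Pr[A(S_{w_1})\in E_v],
\]
the latter for internal nodes $v$ with first child $w_1$.

\begin{lemma}\label{lem:hidden}
If $A$ has cost at most $L/32$, then the addresses can be chosen so that $h_v\le1/2$ for every leaf $v$, and $p_v\le1/(64a^4)$ for every internal node $v$.
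\end{lemma}

The proof chooses the addresses at random and uses \eqref{eq:indep}. It is in Appendix~\ref{app:hidden}.

\begin{proof}[Proof of Theorem~\ref{thm:blackbox}]
Suppose $A$ has cost at most $L/32$, and fix addresses as in Lemma~\ref{lem:hidden}.

Let $D\subseteq S$ have size $r$, and suppose $A(S)$ credits no document of $D$ with probability at least $1/2$. Apply Lemma~\ref{lem:group} with $F=D$ and $V=S\setminus D$. Comparing total masses gives $1/2\le ac+ra\delta$, so $c\ge1/4a$. Hence for every event $E$,
\begin{equation}\label{eq:step}
\Pr[A(S\setminus D)\in E]\le4a^2\bigl(\Pr[A(S)\in E]+r\delta\bigr).
\end{equation}

We claim that $h_v\le1/2$ for every node. This holds at the leaves. Suppose it holds for both children $w_1,w_2$ of $v$. Since $D_{w_i}$ lies in block $(w_i,g_{w_i})$, we may apply \eqref{eq:step} to $(S_{w_1},D_{w_1})$ and to $(S_{w_2},D_{w_2})$. Now $S_{w_1}\setminus D_{w_1}=S_{w_2}$ and $S_{w_2}\setminus D_{w_2}=S_v$. Taking $E=E_v$ both times,
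\[
h_v\le16a^4p_v+20a^4r\delta\le\tfrac14+\tfrac14 .
\]
The claim follows by induction.

But faithfulness requires $h_{\rm root}\ge3/4$. So the cost of $A$ exceeds $L/32\ge k^{r/8}/64$.
\end{proof}

\section{Discussion and Open Questions}

\paragraph{The dependence on $\eps_0$}
The term $\ln(k/\alpha)$ is tight, but we make no such claim for the other term. Theorem~\ref{thm:main} composes steps with parameter $8r\eps_0$ in place of $\eps_0$. Theorem~\ref{thm:pure} loses only a constant factor there, but is inefficient.

\emph{Question:} Can an efficient decoder achieve $\ln(k/\alpha)$ plus exactly the DP composition bound?

\paragraph{The price of a small $\eps$}
Theorems~\ref{thm:exact} and~\ref{thm:blackbox} do not match. The lower bound is for black-box compilers, and it uses a vocabulary too large for the compiler to enumerate. For unrestricted models we know only that between $\Omega(k/\delta)$ and $(2k/\delta)^{O(k)}$ credits are needed.

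\emph{Question:} With unlimited computation, do $\mathrm{poly}(k/\delta)$ credits suffice?

\paragraph{Designing predictors}
Theorem~\ref{thm:main} reduces CCA generation to the design of a CCA next-token predictor. The logarithmic term depends only on the number of distinct documents credited, so crediting the same source again adds nothing to it.

\emph{Question:} Which practical predictors keep $k$ small over long generations?

\appendix

\section{Deferred proofs from Section~\ref{sec:comp}}

\subsection{Proof of Lemma~\ref{lem:ref}}\label{app:ref}

Put $a=e^{r\eps_0}$ and $\beta=ra\delta_0$, so that the claimed additive error is $6a^3\beta$. Among the datasets in the statement, let $T^*$ maximize $\|\mu_T\|$. Write $\mu^*=\mu_{T^*}$ and $z=\|\mu^*\|$. If $z\le\beta$, both sides of the claimed relation have mass at most $\beta$, and any $\nu$ works. Assume $z>\beta$ and set $\nu=\mu^*/z$.

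Fix $T$ and let $V=T\cap T^*$. Each of $T\setminus V$ and $T^*\setminus V$ is a subset of $F$ of size at most $r$. By Lemma~\ref{lem:group}, there are multiples $p$ and $p^*$ of $\mu_V$ with
\[
\mu_T\approx_{r\eps_0,\beta}p,\qquad\mu^*\approx_{r\eps_0,\beta}p^* .
\]
Because $p$ and $p^*$ are multiples of one measure, $p(E)p^*(E')=p(E')p^*(E)$ for all events $E,E'$. Also $\|p\|\le az+\beta\le2az$. Therefore
\begin{align*}
\mu_T(E)\,\mu^*(E')
&\le a\,p(E)\,\mu^*(E')+\beta z\\
&\le a^2p(E)\,p^*(E')+3a^2\beta z\\
&= a^2p(E')\,p^*(E)+3a^2\beta z\\
&\le a^2\bigl(a\mu_T(E')+\beta\bigr)\bigl(a\mu^*(E)+\beta\bigr)+3a^2\beta z\\
&\le a^4\mu_T(E')\,\mu^*(E)+6a^3\beta z .
\end{align*}
The last step uses $\|\mu_T\|\le z$ and $\beta<z$. Divide by $z$. Taking $E'$ to be the whole space gives $\mu_T(E)\le a^4\|\mu_T\|\nu(E)+6a^3\beta$. Taking $E$ to be the whole space gives $\|\mu_T\|\nu(E')\le a^4\mu_T(E')+6a^3\beta$. \qed

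\subsection{Proof of Theorem~\ref{thm:pure}}\label{app:pure}

Fix the prompt $\x_0$, and let $P_T$ be the law of the rollout on $T$. Put $\eta=\alpha/2k$ and $\theta=\eta e^{-2\ell\eps_0}$. Define
\[
U_S(o)=\max_{J\subseteq S}\ \theta^{|J|}P_{S\setminus J}(o).
\]
For an outcome $o$ that does not credit $s\in S$, we have
\begin{equation}\label{eq:env}
\theta\,U_{S-s}(o)\le U_S(o)\le e^{\ell\eps_0}U_{S-s}(o).
\end{equation}
Indeed, the maximum over sets $J$ containing $s$ is exactly $\theta U_{S-s}(o)$. The maximum over the other sets is at most $e^{\ell\eps_0}U_{S-s}(o)$ by Lemma~\ref{lem:dom}.

\paragraph{Comparison with lazy dropout}
Let $L_J$ be the output law of Algorithm~\ref{alg:lazy} on $S$ with the flag set fixed to $J$. Apply Lemma~\ref{lem:group} to $\cM$ at a prompt $\x$, with $F=J$ and $V=S\setminus J$. Here $\mu_V=\cM(V,\x)$ has mass one. For $V\subseteq T\subseteq S$, we get $\|\mu_T\|\le e^{|J|\eps_0}c$ and $\mu_T\ge e^{-|J|\eps_0}c\,\mu_V$. Hence
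\[
\mu_T\ge e^{-2|J|\eps_0}\|\mu_T\|\,\cM(V,\x).
\]
From any state, the law of the next accepted pair is a mixture of the distributions $\mu_T/\|\mu_T\|$. It is therefore at least $e^{-2|J|\eps_0}\cM(V,\x)$. Multiplying over the $\ell$ tokens,
\begin{equation}\label{eq:LJ}
\theta^{|J|}P_{S\setminus J}\le\eta^{|J|}L_J .
\end{equation}

\paragraph{The mass of $U_S$}
For a sequence $\sigma=(s_1,\dots,s_j)$ of distinct documents, possibly empty, consider the following process. Run the rollout on $S$ until a draw credits $s_1$. Discard that draw and delete $s_1$. Continue until a draw credits $s_2$, and so on. After deleting $s_j$, finish the rollout. Let $W_\sigma$ be the output law restricted to the event that all $j$ deletions occur before $\ell$ tokens have been produced.

The process credits at most $k$ documents after its last deletion. So $\sum_s\|W_{(\sigma,s)}\|\le k\|W_\sigma\|$, and thus $\sum_{|\sigma|=j}\|W_\sigma\|\le k^j$. Every outcome of $W_\sigma$ credits at most $(j+1)k$ documents.

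A run of Algorithm~\ref{alg:lazy} with deletion sequence $\sigma$ is also a run of this process, with the same probability. When the flag set is $J$, we have $|\sigma|\le|J|$. Together with \eqref{eq:LJ}, this gives $U_S\le\sum_\sigma\eta^{|\sigma|}W_\sigma$. Summing over $j$, and writing $C(o)$ for the credit set of $o$,
\[
1\le\|U_S\|\le\frac1{1-\alpha/2},\qquad\sum_oU_S(o)\,|C(o)|\le\frac{k}{(1-\alpha/2)^2}.
\]

\paragraph{The model}
Let $\cG(S)$ output each $o$ with probability $(1-\alpha)U_S(o)$. With the remaining probability it outputs $(\x_0,\emptyset)$, which no rollout produces. Since $1-\alpha\le(1-\alpha/2)^2$, the remaining probability lies in $[\alpha/2,\alpha]$, and the expected number of credits is at most $k$. Since $U_S\ge P_S$, the model is $\alpha$-faithful.

Let $P$ be the law of $\cG(S)$ restricted to $s\notin C$, and let $Q$ be the law of $\cG(S-s)$. They differ by a factor of at most $2$ on $(\x_0,\emptyset)$, and $\theta\le1/2$. With \eqref{eq:env}, this gives $\theta Q\le P\le2e^{\ell\eps_0}Q$. In particular $\|P\|\ge\theta$, so
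\[
\theta\,Q\le\frac{P}{\|P\|}\le\frac{2e^{\ell\eps_0}}{\theta}\,Q=\frac{4k}{\alpha}\,e^{3\ell\eps_0}\,Q .
\]
This is the required guarantee. \qed

\section{Deferred proofs from Section~\ref{sec:large}}

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

Fix the prompt, and let $P_T$ be the law of the rollout on $T$. For a large absolute constant $c_0$, set
\[
\tau=c_0k\ln(2k/\delta),\qquad\rho=\frac{\delta^2}{9k\tau},\qquad\Lambda=\frac{3k\tau}{\delta\rho^k}.
\]
Then $\Lambda=(2k/\delta)^{O(k)}$. Also $\ln(6k\Lambda/\delta)=O(k\ln(k\tau/\delta))$, which is at most $\tau$ when $c_0$ is large. Thus $2k\Lambda e^{-\tau}\le\delta/3$.

\paragraph{The model}
Let $m_S=\Lambda\,\E_R[P_R]$, where $R\subseteq S$ keeps each document independently with probability $\rho$. For $X\subseteq S$, let $\lambda_S(X)$ be the $m_S$-mass of the outcomes that credit all of $X$. Call $X$ \emph{heavy} if
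\[
1\le|X|\le k\qquad\text{and}\qquad\lambda_S(X)\ge(k+1-|X|)\,\tau .
\]
Let $H(S)$ be the union of the heavy sets. Every $s\in H(S)$ has $\lambda_S(\{s\})\ge\tau\ge1$, and $\sum_s\lambda_S(\{s\})\le k\Lambda$. So $|H(S)|\le k\Lambda$.

The model draws a main outcome from $P_S$. Independently, it draws a Poisson process of auxiliary outcomes with intensity $m_S$. It outputs the text of the main outcome. It credits $H(S)$ and every document credited by the main outcome or by an auxiliary one. The model is $0$-faithful, and its expected number of credits is at most $k+2k\Lambda$.

\paragraph{Conditioning on $s\notin C$}
Documents in $H(S)$ are always credited, so fix $s\in S\setminus H(S)$. Then $\lambda:=\lambda_S(\{s\})<k\tau$. Conditioned on $s\notin C$, the main outcome and the Poisson process remain independent. The main outcome has law $(P_S\mid s\notin C)$. The process has intensity $m'$, the restriction of $m_S$ to outcomes that do not credit $s$. We compare each with its counterpart on $S-s$.

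Let $p$ be the probability that $P_S$ credits $s$. By Lemma~\ref{lem:dom}, $P_R(o)\ge P_S(o)$ whenever $R$ contains the credit set of $o$. This happens with probability at least $\rho^k$. Hence $\lambda\ge\Lambda\rho^kp$, and so $p\le\delta/3$. By Lemma~\ref{lem:dom} again, $P_{S-s}\ge(1-p)(P_S\mid s\notin C)$. The two main outcomes are therefore within total variation $\delta/3$.

Splitting on whether $s\in R$, and using Lemma~\ref{lem:dom} once more,
\[
(1-\rho)\,m_{S-s}\le m'\le m_{S-s},\qquad\|m_{S-s}-m'\|=\lambda .
\]
The KL divergence of a Poisson variable of mean $u$ from one of mean $v$ is $u\ln(u/v)-u+v\le(u-v)^2/v$. Summing over outcomes, the divergence between the two processes is at most $\rho\lambda\le\delta^2/9$. By Pinsker's inequality, they are within total variation $\delta/3$.

\paragraph{The heavy sets are redundant}
It remains to account for adding $H(S)$ on one side and $H(S-s)$ on the other. The process with intensity $m_{S-s}$ misses any given document of $H(S-s)$ with probability at most $e^{-\tau}$.

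Now let $X$ be heavy for $S$. The set $X\cup\{s\}$ is not heavy, so $\lambda_S(X\cup\{s\})\le(k-|X|)\tau$. When $|X|=k$, this holds because no outcome credits $k+1$ documents. The $m'$-mass of the outcomes that credit all of $X$ is therefore
\[
\lambda_S(X)-\lambda_S(X\cup\{s\})\ge\tau .
\]
So the process with intensity $m'$ misses any given document of $H(S)$ with probability at most $e^{-\tau}$.

On each side, then, adding the heavy sets changes the output with probability at most $k\Lambda e^{-\tau}$. The conditional and counterfactual laws are within total variation $2\delta/3+2k\Lambda e^{-\tau}\le\delta$. \qed

\subsection{Proof of Lemma~\ref{lem:hidden}}\label{app:hidden}

Choose all addresses independently and uniformly.

\paragraph{Internal nodes}
Let $v$ be internal, with first child $w_1$. The predictor does not depend on $g_v$, and by \eqref{eq:indep} neither does $S_{w_1}$. So the output of $A(S_{w_1})$ is independent of $g_v$. It credits documents from at most $L/32$ blocks in expectation, and its token number $d+1$ names at most one address. Whether or not $v$ is the root, it follows that $\E\,p_v\le L/4N$.

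\paragraph{Leaves}
Let $v$ be a leaf. Simulate $A(S_v)$ with the following changes. Answer $0$ to every probability query, at the empty prompt, about a token $(v,g)$. Halt if a sample at the empty prompt selects the leaf $v$, or if the cost of the run would exceed $L/4$. Let $\Gamma$ be the set of addresses $g$ for which the simulation makes such a probability query, or finishes and credits a document of block $(v,g)$. Then $|\Gamma|\le L/4$.

By \eqref{eq:indep}, the simulation does not depend on $g_v$. Let $b_v=\Pr[g_v\in\Gamma]$, where the probability is over the coins of the compiler and the oracle. Then $\E\,b_v\le L/4N$.

Couple the simulation with the real run by using the same coins. If $g_v\notin\Gamma$, they agree until the simulation halts or finishes. So $E_v$ occurs in the real run only in one of three cases:
\begin{itemize}
\item $g_v\in\Gamma$, which has probability $b_v$.
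\item The real run costs more than $L/4$. This has probability at most $1/8$, by Markov's inequality.
\item One of its first $L/4$ queries samples the leaf $v$. This has probability at most $1/4$.
\end{itemize}
Hence $h_v\le3/8+b_v$ for every choice of addresses.

\paragraph{Fixing the addresses}
The tree has fewer than $2L$ nodes. By \eqref{eq:N},
\[
\E\Bigl[\sum_{v\text{ internal}}p_v+\sum_{v\text{ leaf}}b_v\Bigr]\le\frac{L^2}{2N}\le\frac1{64a^4}.
\]
Fix addresses for which the sum is at most $1/(64a^4)$. Then every $p_v$ is at most $1/(64a^4)$, and every leaf has $h_v\le3/8+1/64<1/2$. \qed

\end{document}
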